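\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\fS}{\mathfrak S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}

\title{Invisible signals and a sharp precision threshold for the initial configuration of a degenerate diffusion with internal variables}
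\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic signal with unknown shape $\theta$ and periodicity $T$ is perturbed by noise and fed into a dynamical system whose internal variables are not observed. If the initial configuration is known, a theorem of Holbach gives Local Asymptotic Normality at the scales $n^{-1/2}$ and $n^{-3/2}$, whatever the system. We determine how far this knowledge can be relaxed. We do so for Ornstein--Uhlenbeck type noise with constant volatility and for every smooth, regular and identifiable family of signals over a compact parameter set. First, we construct systems with smooth, bounded, Lipschitz coefficients and non-chaotic internal dynamics which hide the signal: if some internal variables start from Gaussian values, the law of the entire infinite observed path is as close as we like in total variation to the signal-free law, for all parameters at once. Second, consider all Lipschitz systems whose internal dynamics amplifies errors at most like $e^{\lambda t}$. If the internal starting point is known up to $\eps$, the worst-case local asymptotic minimax risk is exactly that of observing the noisy signal until time $\min\{n,\lambda^{-1}\log(1/\eps)\}$.
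\end{abstract}

{\small\noindent\textbf{Keywords:} degenerate diffusion, periodic drift, unknown initial condition, minimax lower bound, local asymptotic normality}

\section{The model and the problem of the initial configuration}\label{sect:intro}

Let $W$ be an $M$-dimensional Brownian Motion and consider the system
\begin{equation}\label{eq:SDE}
\begin{split}
dX_t&=f(X_t,Y_t)dt+dZ_t,\\
dY_t&=g(X_t,Y_t)dt,\\
dZ_t&=[S_\theta(t/T)+b(Z_t)]dt+\sigma(Z_t)dW_t,
\end{split}
\end{equation}
with the \emph{adjustable variable} $X$ in $\R^N$, the \emph{internal variable} $Y$ in $\R^L$ and the \emph{external variable} $Z$ in $\R^N$. The function $S_\theta$ is $1$-periodic. The shape $\theta$, taken from an open set $\Theta\subset\R^D$, and the periodicity $T>0$ are to be estimated from $(X_t)_{t\le n}$. In the guiding example, a stochastic Hodgkin--Huxley neuron, $X$ is the membrane potential and $Y$ describes the ion channels.

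Holbach \cite{Hol} observed that $Y$ and $Z$ can be computed from the path of $X$ once $(X_0,Y_0,Z_0)$ is known. Under conditions on $Z$ and on the signal, he deduced Local Asymptotic Normality (LAN) with the local scale
\[
\delta_n:=\diag\big(n^{-1/2},\ldots,n^{-1/2},n^{-3/2}\big)\in\R^{(D+1)\times(D+1)}
\]
and a Fisher Information $\cI_{(\theta,T)}$ that does not depend on $f$ or $g$. This requires the exact value of $Y_0$, although $Y$ is the part of the system which cannot be measured. We ask what remains if $Y_0$ is known only approximately.

One might expect uncertainty about finitely many numbers to matter only for exceptional parameters. An internal oscillator of unknown amplitude, for instance, masks a sinusoid of its own frequency but no other. More generally, suppose that $F_t=f(X_t,Y_t)$ is bounded and that its law does not depend on the input. By Plancherel's Theorem, $n^{-1}\int_0^ne^{-i\nu t}F_tdt\to0$ along the square numbers $n$ for almost every $\nu$, so for almost every $T$ the spectral lines of $dZ$ show up in $dX$. Our first result says that feedback from $X$ to $Y$ can nevertheless hide all signals at once.

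Both results below assume Ornstein--Uhlenbeck type noise with constant volatility, and a smooth, regular and identifiable family of signals over a compact parameter set; see (C1)--(C3).
\begin{framed}
\noindent\textbf{Result A.} For every $\eta>0$ there are smooth, bounded, Lipschitz $f$ and $g$ with non-chaotic internal dynamics and the following property. If $D+3$ coordinates of $Y_0$ are Gaussian and everything else is known, then for every parameter the law of $(X_t)_{t\ge0}$ is within total variation distance $\eta$ of the law of the noise without any signal.
\end{framed}
\noindent Thus no test on the infinite path detects the signal with a power exceeding its level by more than $\eta$, although the system satisfies all hypotheses of \cite{Hol} for each fixed starting point. The second result tells us how much precision is needed.
\begin{framed}
\noindent\textbf{Result B.} Let $Y_0$ be known up to $\eps_n\to0$. Among Lipschitz systems whose internal dynamics amplifies errors at most like $e^{\lambda t}$, the worst-case local asymptotic minimax risk is the one given by \cite{Hol}, including the constant, with $n$ replaced by $\min\{n,\lambda^{-1}\log(1/\eps_n)\}$.
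\end{framed}
\noindent In particular, polynomial precision guarantees only the rates $(\log n)^{-1/2}$ and $(\log n)^{-3/2}$. The precise statements are Theorems \ref{thm:A} and \ref{thm:B} and Corollary \ref{cor:risk}. Our systems are built for the purpose. They contain a clock, so $(X,Y,Z)$ is not recurrent as a whole (which \cite{Hol} does not require), and we make no claim that the Hodgkin--Huxley system behaves in this way.

Work on estimating a periodicity, from \cite{IK} and \cite{HK} to the recent \cite{Serra}, usually assumes that the noisy signal is observed directly. H\"opfner \cite{Hop} uses the reduction of \cite{Hol}, again with a fixed starting point. Kutoyants \cite{Kut} treats unknown initial values in linear systems with small noise on a fixed time interval. Lalley and Nobel \cite{LN} show that the \emph{state} of a hyperbolic system cannot be recovered under Gaussian observation noise. We are not aware of an earlier result like A or B.

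The linear mechanism behind our construction is classical: recursive residuals in a Gaussian linear model are again white noise. This is the innovation theorem \cite{LS}. It underlies the feedback code of Schalkwijk and Kailath \cite{SK} and the transformations of Khmaladze \cite{Khm} and of Jeulin and Yor \cite{JY}. A different way of hiding a drift, by stochastic integration, is studied in \cite{RSW}. We also borrow the scheme of a preliminary estimator followed by an efficient recursion \cite{NK,Kut}, our recursion being a kind of phase-locked loop. Cancelling unknown frequencies is a standard goal in control theory (see e.g.\ \cite{LW}), where one bounds the size of the residual. Here we must control its \emph{law} over an infinite time horizon, for signals which span an infinite-dimensional space. This is done in Lemma \ref{lem:track}, the main step of the proof.

\section{Main results and examples}\label{sect:results}

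We fix a compact set $K\subset\Theta\times(0,\infty)$ and a known point $X_0=Z_0=z_0\in\R^N$. The following assumptions are in force throughout.
\begin{itemize}
\item[\textbf{(C1)}] \textbf{Ornstein--Uhlenbeck type noise:} The volatility $\sigma$ is constant and $\sigma\sigma^\top$ is invertible. The drift $b\colon\R^N\to\R^N$ is smooth and globally Lipschitz, and for some $\beta>0$
\[
(b(z)-b(z'))^\top(z-z')\le-\beta|z-z'|^2\quad\text{for all $z,z'\in\R^N$.}
\]
\item[\textbf{(C2)}] \textbf{Regular signal:} The mapping $(\theta,\varphi)\mapsto S_\theta(\varphi)$ is smooth on $\Theta\times\R$ and $1$-periodic in $\varphi$. For each $\theta$, the functions $\partial_{\theta_1}S_\theta,\ldots,\partial_{\theta_D}S_\theta,S_\theta'$ are linearly independent.
\item[\textbf{(C3)}] \textbf{Identifiability:} Different points $((\theta,T),\varphi)\in K\times[0,1)$ give different functions $t\mapsto S_\theta(\varphi+t/T)$.
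\end{itemize}
Here smooth means $C^\infty$. Conditions (A2)--(A4) of \cite{Hol} follow from (C1): the transition laws of $Z$ are Feller and equivalent to Lebesgue measure, and $|z|^2$ is a Lyapunov function. Conditions (S1)--(S5) follow from (C2) and \cite[Remark 2.2]{Hol}. So by \cite[Theorem 3.7]{Hol}, observation of $Z$ on $[0,n]$ has the LAN property with local scale $\delta_n$ and an invertible Fisher Information $\cI_{(\theta,T)}$.

\begin{example}
Condition (C1) covers the Ornstein--Uhlenbeck processes of \cite[Example 2.4]{Hol}. For $N=1$, the signals $S_\theta(\varphi)=\sum_{j=1}^D\theta_j\sin(2\pi j\varphi)$ with $\Theta=\{\theta_1>0\}$ satisfy (C2). They satisfy (C3) for every $K$, since the lowest harmonic determines $T$ and $\varphi$.
\end{example}

By a \emph{Lipschitz system} we mean a closed set $\cY\subset\R^L$ and globally Lipschitz functions $f,g$ on $\R^N\times\cY$ such that, for every continuous path $x$, the equation $\dot y_t=g(x_t,y_t)$ has a $\cY$-valued solution on $[0,\infty)$ from every starting point in $\cY$. Then \eqref{eq:SDE} has a unique strong solution, which is condition (A1) of \cite{Hol}. For $\lambda>0$, let $\fS_\lambda$ be the class of Lipschitz systems, of any dimension $L$, for which there is a constant $C$ such that
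\begin{equation}\label{eq:sens}
|y_t-y_t'|\le Ce^{\lambda t}|y_0-y_0'|\quad\text{for all $t\ge0$}
\end{equation}
holds for every path $x$ and any two solutions driven by it. Every Lipschitz system lies in some $\fS_\lambda$ by Gronwall's Lemma. We call it \emph{non-chaotic} if it lies in $\fS_\lambda$ for all $\lambda>0$.

We write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$ for the total variation distance. Let $\Q_x$ be the law on $C([0,\infty);\R^N)$ of the signal-free diffusion $dZ_t=b(Z_t)dt+\sigma dW_t$ with $Z_0=x$. Random initial values are always independent of $W$.

\begin{thm}[Invisible signals]\label{thm:A}
Grant (C1)--(C3) and let $\eta>0$. There is a non-chaotic Lipschitz system with $L=2D+N+7$ and smooth, bounded $f$ and $g$ such that for $Y_0=(\xi,0)$, with $\xi$ standard normal in $\R^{D+3}$,
\[
\sup_{(\theta,T)\in K}\big\|\cL_{(\theta,T)}\big((X_t)_{t\ge0}\big)-\Q_{z_0}\big\|\le\eta.
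\]
\end{thm}

\begin{remark}
1.) Let $\eta<1/2$. Then no sequence of estimators of $T$ is consistent at two points of $K$ with different periodicities, and likewise for $\theta$. Convergence in probability is preserved under equivalent measures. Hence this conclusion holds, for the same system, whenever $\xi$ has a positive density, for example a Gaussian one with arbitrarily small variance.

2.) Some restriction on the volatility is necessary. If $N=M=1$ and $z\mapsto\sigma^2(z)$ is injective, then $d\langle X\rangle_t=\sigma^2(Z_t)dt$ reveals $Z$ for all $f$, $g$ and $Y_0$.
\end{remark}

Let $\Q^{(\theta,T),m}$ be the law of the external variable when the signal is switched off at time $m$, i.e.\ replaced by $S_\theta(t/T)1_{\{t\le m\}}$.

\begin{thm}[Precision threshold]\label{thm:B}
Grant (C1)--(C3), let $\lambda>0$, and set $m(\eps):=\lambda^{-1}\log(1/\eps)$.
\begin{itemize}
\item[(a)] For every system in $\fS_\lambda$ and every $y_0\in\cY$ there are a non-anticipating functional $\hat Z$ of $X$ and a constant $C$ such that, whenever $|Y_0-y_0|\le\eps$,
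\[
\big\|\cL_{(\theta,T)}\big((\hat Z_v)_{v\le t}\big)-\cL_{(\theta,T)}\big((Z_v)_{v\le t}\big)\big\|\le Ce^{\lambda(t-m(\eps))}\quad\text{for all $t$ and $(\theta,T)$.}
\]
\item[(b)] For every $\eta>0$ there is a system in $\fS_\lambda$, with $0\in\cY$, smooth coefficients and bounded $f$, with the following property. For every $\eps\in(0,1]$ there is a law of $Y_0$ on $\{|y|\le\eps\}$ under which
\[
\sup_{(\theta,T)\in K}\big\|\cL_{(\theta,T)}\big((X_t)_{t\ge0}\big)-\Q^{(\theta,T),m(\eps)}\big\|\le\eta.
\]
\end{itemize}
\end{thm}

Now fix an interior point $\vartheta=(\theta,T)$ of $K$, a bounded continuous subconvex loss function $\ell\ge0$, and a sequence $\eps_n\to0$ in $(0,1)$. Put $m_n:=\min\{n,m(\eps_n)\}$. For a system in $\fS_\lambda$ and $y_0\in\cY$, the local asymptotic minimax risk is
\[
\mathcal R(f,g,y_0):=\lim_{c\to\infty}\limsup_{n\to\infty}\ \inf_{\hat\vartheta_n}\ \sup_{|h|\le c}\ \sup_{y\in\cY,\,|y-y_0|\le\eps_n}\E_{\vartheta+\delta_{m_n}h,\,y}\Big[\ell\big(\delta_{m_n}^{-1}(\hat\vartheta_n-\vartheta)-h\big)\Big].
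\]
Here $\hat\vartheta_n$ runs through the estimators based on $(X_t)_{t\le n}$, and $y$ is the value of $Y_0$.

\begin{cor}[Exact worst-case risk]\label{cor:risk}
Under (C1)--(C3),
\[
\sup_{\fS_\lambda}\ \sup_{y_0\in\cY}\ \mathcal R(f,g,y_0)=\int\ell\,d\cN\big(0,\cI_\vartheta^{-1}\big).
\]
\end{cor}

\section{Proofs and auxiliary results}\label{sect:proofs}

The internal variables will estimate the signal and subtract the estimate from the input. Section \ref{sect:track} shows that an accurate, suitably randomized estimate can be refined forever while barely changing the law of $X$ from the signal-free one. Section \ref{sect:find} shows how to obtain such an estimate unnoticed. Section \ref{sect:final} brings the construction into the form \eqref{eq:SDE}.

\subsection{Preliminaries}

We study equations of the form
\begin{equation}\label{eq:control}
dX_t=[b(X_t)+r_t]dt+\sigma dW_t
\end{equation}
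with adapted $r$. If $|X_0|\le c$ and $|r|\le c$, then (C1) and It\^o's formula give the standard bound
\begin{equation}\label{eq:moment}
\sup_{j\ge0}\E\Big[\sup_{j\le t\le j+1}|X_t|^{16}\Big]\le C(c).
\end{equation}
Until the end of Section \ref{sect:find}, monotonicity of $b$ is used only through \eqref{eq:moment}. After the linear change of coordinates $(\sigma\sigma^\top)^{-1/2}$, we may therefore assume there that $\sigma$ is the identity matrix $I$. We write
\[
dV_t:=dX_t-b(X_t)dt=r_tdt+dW_t.
\]

Let $r,r'$ be non-anticipating functionals of the path and of an initial random variable $\xi$ for which \eqref{eq:control} is well posed. Let $P,P'$ be the corresponding laws of $(\xi,(X_v)_{v\le t})$. By Girsanov's Theorem, the relative entropy of $P$ with respect to $P'$ is $\frac12\E_P\int_0^t|r-r'|^2dv$, and by Pinsker's inequality it is at least $2\|P-P'\|^2$. Moreover,
\begin{equation}\label{eq:TV}
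\|P-P'\|\le\eta+P\Big(\int_0^t|r-r'|^2dv\ge\eta^2\Big)\quad\text{for all $\eta>0$.}
\end{equation}
Indeed, let $P''$ use $r'$ until the integral reaches $\eta^2$, and $r$ afterwards. Then $\|P-P''\|\le\eta/2$, and $P''$ agrees with $P'$ outside the event in \eqref{eq:TV}.

We describe a signal by its shape, current phase and frequency, $p=(\theta,\varphi,\omega)\in\R^d$ with $d:=D+2$. Let $\cP:=\{p:\omega>0,\ (\theta,1/\omega)\in K\}$. The true state evolves by $\dot p=Ap$, where $Ap:=(0,\omega,0)$, so that $A^2=0$. Fix a smooth function $\chi=\chi(\theta,\omega)$ with compact support in $\Theta\times(0,\infty)$ which equals $1$ near $\{(\theta,1/T):(\theta,T)\in K\}$. Define
\begin{gather*}
s(p):=\chi\,S_\theta(\varphi),\qquad \Delta_t:=\diag\big(t^{1/2},\ldots,t^{1/2},t^{3/2}\big)\in\R^{d\times d},\\
\Psi_\theta(\varphi,v):=\big(D_\theta S_\theta(\varphi),\,S'_\theta(\varphi),\,-vS'_\theta(\varphi)\big),\qquad G(\theta):=\int_0^1\!\!\int_0^1\Psi_\theta^\top\Psi_\theta\,d\varphi\,dv.
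\end{gather*}
By (C2), the $d\times d$ matrix $G(\theta)$ is positive definite and smooth in $\theta$. Functions containing the factor $\chi$ are extended by zero to $\R^d$. Finally, fix a smooth non-decreasing function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.

\subsection{Tracking the signal unnoticed}\label{sect:track}

Let $p^*_t=e^{tA}p_0^*$ be a trajectory in $\cP$ with shape $\theta$. Put $B_t:=Ds(p_t^*)\in\R^{N\times d}$, a matrix whose last column is zero. The information about $p_t^*$ accumulated on $[0,t]$ is
\[
J_t:=\int_0^te^{-(t-v)A^\top}B_v^\top B_ve^{-(t-v)A}dv,\qquad\text{so that}\quad\dot J=B^\top B-A^\top J-JA.
\]
If $\varphi_t^*$ and $\omega$ are the phase and the frequency of $p_t^*$, then
\begin{equation}\label{eq:J}
\Delta_t^{-1}J_t\Delta_t^{-1}=\frac1t\int_0^t\big(\Psi_\theta^\top\Psi_\theta\big)(\varphi_t^*-\omega v,v/t)\,dv=G(\theta)+O(1/t),
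\end{equation}
uniformly over all trajectories in $\cP$. The last step is an integration by parts, since a periodic function with mean zero has a bounded primitive.

An efficient recursive estimator would solve $dp=Ap\,dt+k(t,p)dV$ with the gain
\[
k(t,p):=t^{-1/2}\Delta_t^{-1}\chi\,G(\theta)^{-1}Ds(p)^\top\in\R^{d\times N}.
\]
Internal variables have no access to $dX$. We therefore integrate by parts and use
\begin{align*}
H(t,p,x)&:=-\omega\,\partial_\varphi k(t,p)\,x-k(t,p)\,b(x),\\
H_\tau(t,p,x)&:=\psi(t-\tau)\,\psi\big(2-t^{-1/2}|x|^2\big)\,H(t,p,x),
\end{align*}
where $\tau\ge1$ and $H_\tau:=0$ for $t\le\tau$. The function $H_\tau$ is smooth. It is $O(t^{-3/4})$ together with its first derivatives, uniformly in $(p,x)$.

\begin{lem}\label{lem:track}
Let $c>0$. For $t\ge\tau$ consider
\begin{equation}\label{eq:loop}
dX_t=[b(X_t)+s(p_t^*)-s(p_t)]dt+dW_t,\qquad \dot p_t=\chi Ap_t+H_\tau(t,p_t,X_t),
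\end{equation}
with $X_\tau=x$ and $p_\tau\sim\cN(p_\tau^*,J_\tau^{-1})$ independent of $W$. Then
\[
\big\|\cL\big((X_{\tau+t})_{t\ge0}\big)-\Q_x\big\|\xrightarrow{\tau\to\infty}0,
\]
uniformly over $|x|\le c$ and over all trajectories $p^*$ in $\cP$.
\end{lem}

\begin{proof}
All constants and limits are uniform in $x$ and $p^*$, and $\tau$ is large. Let $r_t:=s(p_t^*)-s(p_t)$, $k_t:=k(t,p_t)$ and
\[
\varsigma:=\inf\big\{t\ge\tau:\ |X_t|\ge t^{1/8}\ \text{ or }\ |\Delta_t(p_t-p_t^*)|\ge t^{1/8}\big\}.
\]
In steps 1.) to 4.) we work on $[\tau,\varsigma)$. There $|p_t-p_t^*|\le t^{-3/8}$, so $\chi=1$ near $p_t$. Also $H_\tau=\psi(t-\tau)H$ and $|H|\le Ct^{-7/8}$.

1.) \emph{Linearization.} It\^o's formula gives
\[
d(k_tX_t)=k_tdV_t-H\,dt+\big(\partial_tk+D_pk[H_\tau]\big)X_tdt.
\]
Hence the corrected error $e_t:=p_t+k_tX_t-p_t^*$ satisfies
\begin{equation}\label{eq:e}
de=Ae\,dt+k\,dV+\rho\,dt,\qquad\rho:=H_\tau-H+\big(\partial_tk+D_pk[H_\tau]-Ak\big)X.
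\end{equation}
The matrices $\Delta_tk$ and $\Delta_tD_pk$ are $O(t^{-1/2})$, while $\Delta_t\partial_tk$ and $\Delta_tAk$ are $O(t^{-3/2})$. Therefore
\begin{equation}\label{eq:est1}
|\Delta_tk_tX_t|\le Ct^{-3/8},\qquad|\Delta_te_t|\le2t^{1/8},\qquad|\Delta_t\rho_t|\le C\big(t^{-5/4}+t^{-3/8}1_{\{t\le\tau+1\}}\big).
\end{equation}
Define $\tilde r$ and $\tilde B$ by
\[
r=-Be+\tilde r,\qquad Jk=B^\top+\tilde B.
\]
We use Taylor's formula for $s$. We also use \eqref{eq:J} together with $\Delta_tk_t=t^{-1/2}\big(G(\theta)^{-1}B_t^\top+O(t^{-3/8})\big)$ and $\Delta_t^{-1}B_t^\top=t^{-1/2}B_t^\top$. This gives
\begin{equation}\label{eq:est2}
|r_t|+|B_te_t|\le Ct^{-3/8},\qquad|\tilde r_t|\le Ct^{-3/4},\qquad|\Delta_t^{-1}\tilde B_t|\le Ct^{-7/8}.
\end{equation}

2.) \emph{We show that $\P(\varsigma=\infty)\to1$.} By \eqref{eq:e} and the equation for $J$,
\[
d(Je)=-A^\top Je\,dt+Jk\,dW+\tilde\rho\,dt,\qquad\tilde\rho:=B^\top\tilde r+\tilde Br+J\rho.
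\]
By \eqref{eq:J}, \eqref{eq:est1} and \eqref{eq:est2} we have $\int_\tau^\varsigma|\Delta_t^{-1}\tilde\rho_t|dt\le C$. Let $\cM_t:=\int_\tau^{t\wedge\varsigma}e^{vA^\top}J_vk_vdW_v$. For $0<v\le t$, the matrices $\Delta_t^{-1}e^{\pm vA^\top}\Delta_t=I\pm(v/t)A^\top$ have operator norm at most $2$, and $\Delta_t^{-1}\Delta_v$ has norm $(v/t)^{1/2}$. Variation of constants and \eqref{eq:J} thus yield
\begin{equation}\label{eq:apriori}
|\Delta_t(p_t-p_t^*)|\le C\big(1+|\Delta_\tau(p_\tau-p_\tau^*)|+|\Delta_t^{-1}\cM_t|\big).
\end{equation}
Since $|\Delta_v^{-1}e^{vA^\top}J_vk_v|\le Cv^{-1/2}$, we also get $\E|\Delta_t^{-1}\cM_t|^2\le C$ for all $t\ge\tau$. Doob's inequality on the intervals $[2^j\tau,2^{j+1}\tau]$ gives
\[
\P\big(|\Delta_t^{-1}\cM_t|>t^{1/16}\text{ for some }t\ge\tau\big)\le C\sum_{j\ge0}(2^j\tau)^{-1/8}\to0.
\]
The Gaussian vector $\Delta_\tau(p_\tau-p_\tau^*)$ has bounded covariance. By \eqref{eq:moment}, the probability that $|X_t|\ge t^{1/8}$ for some $t\ge\tau$ is at most $C\sum_{j\ge0}(\tau+j)^{-2}$. So with probability tending to one, $\varsigma>\tau$, the first condition in the definition of $\varsigma$ is never met, and \eqref{eq:apriori} is at most $Ct^{1/16}\le t^{1/8}/2$. By continuity of the paths, $\varsigma=\infty$ on this event.

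3.) \emph{An almost conserved quantity.} Call a process \emph{negligible} if the supremum of its absolute value over $[\tau,\varsigma)$ tends to zero in probability. If $a$ is adapted with $|a_t|\le Ct^{-3/4}$, then $\int_\tau^ta^\top dV$ is negligible: its martingale part has quadratic variation $O(\tau^{-1/2})$, and its drift has the density $a^\top r=O(t^{-9/8})$. Put
\[
\Lambda_t:=\int_\tau^tr^\top dV-\frac12\int_\tau^t|r|^2dv,\qquad F_t:=\frac12e_t^\top J_te_t-\frac12\log\det J_t.
\]
As $\tr A=0$, we have $\frac{d}{dt}\log\det J=\tr(BJ^{-1}B^\top)$. It\^o's formula and \eqref{eq:e} give
\begin{align*}
d(\Lambda+F)={}&\big(\tilde r+\tilde B^\top e\big)^\top dV+\tfrac12\big(|Be|^2-|r|^2\big)dt+e^\top J\rho\,dt\\
&+\tfrac12\tr\big(k^\top Jk-BJ^{-1}B^\top\big)dt.
\end{align*}
We bound the four terms by \eqref{eq:J}, \eqref{eq:est1} and \eqref{eq:est2}. The coefficient of $dV$ is $O(t^{-3/4})$. Next, $|Be|^2-|r|^2=\tilde r^\top(Be-r)=O(t^{-9/8})$, and $\int_\tau^\varsigma|e^\top J\rho|dt\le C\tau^{-1/8}$. Finally, $k^\top Jk=(B+\tilde B^\top)J^{-1}(B^\top+\tilde B)$, so the trace is $O(t^{-11/8})$. Hence $\Lambda_t+F_t-F_\tau$ is negligible.

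Let $\phi_t$ be the density of $\cN(p_t^*,J_t^{-1})$. By \eqref{eq:est1} we have $-\log\phi_t(p_t)=F_t+\frac d2\log(2\pi)+O(t^{-1/4})$. Consequently,
\begin{equation}\label{eq:conserved}
\Lambda_t+\log\phi_\tau(p_\tau)-\log\phi_t(p_t)\quad\text{is negligible.}
\end{equation}

4.) \emph{Volume is almost preserved.} For a fixed path $X$, the second equation in \eqref{eq:loop} defines a diffeomorphism $p_\tau\mapsto p_t$ of $\R^d$. The vector field $\chi Ap$ has divergence zero. By Liouville's formula, the Jacobian determinant $j_t$ satisfies $\log j_t=\int_\tau^t\Div_pH_\tau\,dv$.

Let $\gamma(t,p)$ be the row vector of the divergences of the columns of $k(t,\cdot)$. Then $\gamma$ and $D_p\gamma$ are $O(t^{-1})$, while $\partial_t\gamma$ and the last row of $\partial_\varphi k$ are $O(t^{-2})$. In particular,
\[
\Div_pH=-\omega\,\partial_\varphi\gamma\,x-\gamma\,b(x)+O(t^{-2}|x|).
\]
Applying It\^o's formula to $\gamma(t,p_t)X_t$ as in step 1.), we obtain
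\[
\Div_pH\,dt=\gamma\,dV-d(\gamma X)+O(t^{-7/4})dt.
\]
All three terms have negligible integrals. Moreover, $\Div_p(H_\tau-H)=O(t^{-7/8})1_{\{t\le\tau+1\}}$. So $\log j_t$ is negligible.

5.) \emph{Conclusion.} Fix $t>\tau$ and regard $\Q_x$ as a law for paths on $[\tau,t]$. Since $r$ is bounded, the law of $((X_v)_{\tau\le v\le t},p_\tau)$ has the density $e^{\Lambda_t}\phi_\tau(p_\tau)$ with respect to the product of $\Q_x$ and Lebesgue measure. For each path we change variables from $p_\tau$ to $p_t$. The law of $((X_v)_{\tau\le v\le t},p_t)$ then has the density
\[
\mathcal D_t=\frac{e^{\Lambda_t}\phi_\tau(p_\tau)}{j_t\,\phi_t(p_t)}
\]
with respect to the probability measure $\Q_x\otimes\cN(p_t^*,J_t^{-1})$. The total variation distance of the two measures equals $\E[(1-1/\mathcal D_t)^+]$. By step 2.), \eqref{eq:conserved} and step 4.), we have $\sup_{t\ge\tau}|\log\mathcal D_t|\to0$ in probability. So this distance tends to zero uniformly in $t$. Projecting onto the path and letting $t\to\infty$ proves the Lemma.
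\end{proof}

\subsection{Finding the signal unnoticed}\label{sect:find}

Let $\dist$ denote the maximum distance on $\R^d$, with the phase taken modulo $1$. Once a time $t_1$ is given, we write $s_p(t):=s(e^{(t-t_1)A}p)$ for the signal whose state at time $t_1$ is $p$.

\begin{lem}\label{lem:find}
Let $c,\delta,\eta>0$. There are $t_1>0$ and smooth, compactly supported functions
\[
q\colon(0,t_1)\times\R^N\to\R,\qquad\hat u\colon(0,t_1)\times\R^2\to\R^N,\qquad\hat p\colon\R^2\to\R^d
\]
with the following property. For $|x|\le c$, $p\in\cP$ and $\xi_0\sim\cN(0,1)$, the solution of
\[
dX_t=[b(X_t)+s_p(t)-\hat u(t,\xi_0,w_t)]dt+dW_t,\qquad\dot w_t=q(t,X_t),\qquad(X_0,w_0)=(x,0),
\]
has $\|\cL(X)-\Q_x\|\le\eta$ on $[0,t_1]$ and $\P\big(\dist(\hat p(\xi_0,w_{t_1}),p)>\delta\big)\le\eta$.
\end{lem}

\begin{proof}
We may assume that $\delta,\eta\le1/4$. It suffices to obtain the conclusion with $2\delta$ and $4\eta$ in place of $\delta$ and $\eta$. We write $\|\cdot\|_2$ for the norm of $L^2([0,t_1];\R^N)$.

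1.) \emph{Separation of signals.} Two periodic functions which agree on a half-line agree everywhere. So by (C3) and compactness there are $t_*,c_*>0$ with
\[
\int_{-t_*}^0\big|s(e^{tA}p)-s(e^{tA}p')\big|^2dt\ge c_*\quad\text{for all $p,p'\in\cP$ with $\dist(p,p')\ge\delta/2$.}
\]
If $\dist(p,p')\ge\delta$, then $\dist(e^{-vA}p,e^{-vA}p')\ge\delta/2$ for at least a third of the times $v$ in any interval $[0,t]$. This is clear if the shapes or the frequencies differ by at least $\delta$. Otherwise the phase difference starts at distance at least $\delta$ from $0$ and moves around the circle at constant speed. It travels at least $\delta/2$ before each passage through the arc $(-\delta/2,\delta/2)$, which proves the claim. Integrating over $v\in[0,t_1-t_*]$, we find $c_1>0$ such that for all $t_1\ge2t_*$
\[
\dist(p,p')\ge\delta\quad\Longrightarrow\quad\|s_p-s_{p'}\|_2\ge c_1\sqrt{t_1}.
\]
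On the other hand, $\|s_p-s_{p'}\|_2\le Ct_1^{3/2}\dist(p,p')$ for $t_1\ge1$. Hence there is a set $\cP_0\subset\cP$ of at most $Ct_1^{3d/2}$ points such that each $s_p$ with $p\in\cP$ is within distance $1$ of some $s_{p'}$ with $p'\in\cP_0$. We fix $t_1$ so large that $c_1\sqrt{t_1}>5$ and
\begin{equation}\label{eq:union}
|\cP_0|\exp\big(-(c_1\sqrt{t_1}-5)^2/8\big)\le\eta.
\end{equation}

2.) \emph{A linear controller.} The signals form a compact subset of $L^2$. So there is a smooth matrix function $\Phi\colon[0,t_1]\to\R^{N\times l}$ with $L^2$-orthonormal columns, supported in some $[t_-,t_+]\subset(0,t_1)$, such that
\[
\|s_p-\Phi a(p)\|_2\le\eta\quad\text{for all $p\in\cP$, where }a(p):=\int_0^{t_1}\Phi^\top s_p\,dt.
\]
Choose $\alpha>0$ with $\alpha|a(p)|^2\le\eta^2$ on $\cP$. Let $a_0$ be a Borel function of $\xi_0$ with law $\cN(0,\alpha^{-1}I)$ on $\R^l$. In place of $\hat u$ we first use the control $\bar u_t:=\Phi_ta_t$, where
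\[
a_t:=a_0+\int_0^tP_v\Phi_v^\top dV_v,\qquad P_t:=\Big(\alpha I+\int_0^t\Phi^\top\Phi\,dv\Big)^{-1}.
\]
Let $\bar p$ be the first point of $\cP_0$, in a fixed order, which minimizes $|a_{t_1}-a(\bar p)|$.

Compare this with the model in which the signal is $\Phi a(p)$ and $a_0\sim\cN(a(p),\alpha^{-1}I)$. The relative entropy of the two laws of $(a_0,X)$ is at most $\eta^2$, so their distance is at most $\eta$. In the second model, $dV=\Phi(a(p)-a_t)dt+dW$. Thus $a_t-a_0$ is the Kalman--Bucy filter for the vector $a(p)-a_0\sim\cN(0,\alpha^{-1}I)$, given the observation $\Phi(a(p)-a_0)dt+dW$, and $V$ is its innovation process. The innovation process is a Brownian Motion, and the filter error has the law $\cN(0,P_t)$ (see \cite[Chapters 7 and 10]{LS}). So in the second model $X$ has the law $\Q_x$, and $a_{t_1}-a(p)\sim\cN(0,(1+\alpha)^{-1}I)$.

Take $p''\in\cP_0$ with $|a(p'')-a(p)|\le1$. If $p'\in\cP_0$ and $\dist(p',p)\ge\delta$, then $|a(p')-a(p'')|\ge c_1\sqrt{t_1}-3$. For $\bar p=p'$ to occur, the component of $a_{t_1}-a(p)$ in the direction of $a(p')-a(p'')$ must therefore be at least $(c_1\sqrt{t_1}-5)/2$. We apply \eqref{eq:union} and return to the first model, where we obtain
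\begin{equation}\label{eq:ideal}
\|\cL(X)-\Q_x\|\le\eta\ \text{ on $[0,t_1]$},\qquad\P\big(\dist(\bar p,p)\ge\delta\big)\le2\eta.
\end{equation}

3.) \emph{One memory variable is enough.} The variables $\bar u_t$ and $\bar p$ are measurable with respect to $\sigma(\xi_0,X_v:t_-\le v\le t_1)$. On this $\sigma$-field, the laws of $(\xi_0,X)$ under the control $\bar u$ have relative entropy bounded uniformly in $x$ and $p$ with respect to $\mu:=\cN(0,1)\otimes\Q_0$. Indeed, $X_t-(1-t/t_-)^+x$ starts at $0$, equals $X_t$ for $t\ge t_-$, and solves \eqref{eq:control} with $\E\int_0^{t_1}|r|^2dt$ uniformly bounded. So events in this $\sigma$-field with small $\mu$-probability have uniformly small probability under all these laws. In view of \eqref{eq:TV} and \eqref{eq:ideal}, it remains to make
\begin{equation}\label{eq:approx}
\int_0^{t_1}|\bar u_t-\hat u(t,\xi_0,w_t)|^2dt+|\bar p-\hat p(\xi_0,w_{t_1})|
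\end{equation}
arbitrarily small in $\mu$-probability, with $q$ vanishing for $t\le t_-$.

The process $\bar u$ is continuous and adapted. It can thus be approximated by finite sums $\sum_i\kappa_i(t)\bar u_{\tau_i}$ with deterministic $\tau_i\in(0,t_1)$ and $\kappa_i\in C_c^\infty((\tau_i,t_1))$. Let $\iota\colon\R^N\to\{0,\ldots,n_0-1\}$ number the cubes of a large, fine, finite dyadic grid and vanish outside it. Let $v_1<v_2<\ldots$ be a fine finite dyadic grid in $(t_-,t_1)$. By martingale convergence, $\bar p$ and the $\bar u_{\tau_i}$ can be approximated by functions of $\xi_0$ and the $\iota(X_{v_j})$, where for $\bar u_{\tau_i}$ only times $v_j<\tau_i$ are used. These functions can be taken smooth and compactly supported in $\xi_0$. The number
\[
\bar w_t:=\sum_{j:\,v_j<t}n_0^{\,j}\,\iota(X_{v_j})
\]
takes finitely many integer values, and its digits in base $n_0$ are the $\iota(X_{v_j})$. So the approximations can be written as $\hat u(t,\xi_0,\bar w_t)$ and $\hat p(\xi_0,\bar w_{t_1})$ with smooth, compactly supported $\hat u$ and $\hat p$. We fix these two functions.

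Finally let $q(t,x):=\sum_jn_0^{\,j}\nu_j(t)\tilde\iota(x)$. Here $\nu_j$ is a smooth probability density concentrated near $v_j$, and $\tilde\iota\in C_c^\infty(\R^N)$ equals $\iota$ outside a neighbourhood of the faces of the cubes. Under $\mu$, the paths are continuous and each $X_{v_j}$ has a density. As the neighbourhood and the supports of the $\nu_j$ shrink, the probability that $w_t=\bar w_t$ for all $t$ outside these supports tends to one. Since $\hat u$ is bounded, this makes \eqref{eq:approx} small.
\end{proof}

We now join the two stages.

\begin{prop}\label{prop:controller}
Let $c,\eta>0$. There are smooth, bounded, globally Lipschitz functions $u(t,\xi,w,p)\in\R^N$ and $g_0(t,\xi,w,p,x)\in\R^{1+d}$ of $t,w\in\R$, $\xi\in\R^{1+d}$, $p\in\R^d$ and $x\in\R^N$ with the following properties.
\begin{itemize}
\item[(i)] For $t\le0$ we have $u=0$ and $g_0=(0,\chi Ap)$.
\item[(ii)] Let $|x|\le c$, $(\theta,T)\in K$ and $\varphi\in\R$, and let $\xi$ be standard normal. The solution of
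\[
dX_t=[b(X_t)+S_\theta(\varphi+t/T)-u(t,\xi,w_t,p_t)]dt+\sigma dW_t,\quad(\dot w_t,\dot p_t)=g_0(t,\xi,w_t,p_t,X_t)
\]
with $(X_0,w_0,p_0)=(x,0,0)$ satisfies $\|\cL((X_t)_{t\ge0})-\Q_x\|\le8\eta$.
\item[(iii)] For every $\lambda'>0$ there is a constant $C$ such that the following holds for all $t'$, $\xi$ and continuous paths $x$. If $(w,p)$ solves $(\dot w,\dot p)=g_0(t'+t,\xi,w,p,x_t)$, and $(w',p')$ solves the same equation with an additional forcing term $F_t$, then their distance $\mathsf d_t$ satisfies
\[
\mathsf d_t\le C\Big(e^{\lambda't}\mathsf d_0+\int_0^te^{\lambda'(t-v)}|F_v|dv\Big).
\]
\end{itemize}
\end{prop}

\begin{proof}
1.) \emph{Construction.} The statement is invariant under our change of coordinates, so let $\sigma=I$. By \eqref{eq:moment}, there is $c'$ with $\Q_x(|X_t|>c')\le\eta$ for all $t$ and $|x|\le c$. Put $\Sigma(p):=\chi\,\Delta_\tau^{-1}G(\theta)^{-1/2}$. We choose first $\tau$ large and then $\delta$ small, so that the distance in Lemma \ref{lem:track} is at most $\eta$ for $|x|\le c'$ and so that
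\begin{equation}\label{eq:handover}
\big\|\cN\big(p,\Sigma(p)\Sigma(p)^\top\big)-\cN(p_\tau^*,J_\tau^{-1})\big\|\le\eta\quad\text{whenever $p_\tau^*\in\cP$ and $|p-p^*_\tau|_\infty\le\delta$.}
\end{equation}
This is possible by \eqref{eq:J}. Take $t_1,q,\hat u,\hat p$ from Lemma \ref{lem:find}. Choose $t_0\in(0,t_1)$ such that $q$ and $\hat u$ vanish for $t\ge t_0$ and $(t_1-t_0)\sup|s|^2\le\eta^2$. With $\psi_1(t):=\psi\big((t-t_0)/(t_1-t_0)\big)$ and $\xi=(\xi_0,\xi')\in\R\times\R^d$, set
\begin{align*}
u&:=\hat u(t,\xi_0,w)+\psi_1(t)s(p),\\
g_0&:=\Big(q(t,x),\ \psi_1'(t)\Pi(\xi,w)+\chi Ap+H_\tau(t-t_1+\tau,p,x)\Big).
\end{align*}
It remains to choose $\Pi$. In the setting of (ii), $p$ stays at $0$ until $t_0$, and $w$ is constant from $t_0$ on. The value $p_{t_1}$ arises from $\Pi(\xi,w_{t_1})$ by adding to its phase a smooth function of its other coordinates. This operation is a diffeomorphism of $\R^d$. Since $w_{t_1}$ is bounded, we can choose a smooth, compactly supported $\Pi$ such that
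\begin{equation}\label{eq:load}
p_{t_1}=\hat p+\Sigma(\hat p)\xi',\qquad\hat p=\hat p(\xi_0,w_{t_1}),
\end{equation}
for all $\xi$ in a ball of probability at least $1-\eta$. The regularity of $u$ and $g_0$ and property (i) are now clear.

2.) \emph{Proof of (ii).} After $t_1$, the pair $(X,p)$ follows \eqref{eq:loop} up to a shift of time. Hence the law of the whole path is the image of the law of $((X_t)_{t\le t_1},p_{t_1})$ under a Markov kernel. We modify the latter law twice, each time by at most $\eta$ in total variation. We omit the term $\psi_1s(p)$ from $u$ on $[0,t_1]$, and we let \eqref{eq:load} hold for all $\xi$.

Now $(\xi_0,(X_t)_{t\le t_1})$ is as in Lemma \ref{lem:find} and independent of $\xi'$. We condition on it. Outside an event of probability $3\eta$, we have $|X_{t_1}|\le c'$, and $\hat p$ is within $\delta$ of the true state at time $t_1$, after an integer has been added to the true phase. This integer does not change the signal. By \eqref{eq:handover} and Lemma \ref{lem:track}, the conditional law of $(X_{t_1+t})_{t\ge0}$ is then within $2\eta$ of $\Q_{X_{t_1}}$. On $[0,t_1]$, the law of $X$ is within $\eta$ of $\Q_x$. The Markov property of $\Q_x$ gives the total bound $(2+3+2+1)\eta$.

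3.) \emph{Proof of (iii).} The field $\chi Ap$ points in the direction of the phase and does not depend on the phase. In a norm which gives the phase a sufficiently small weight, its Lipschitz constant is therefore at most $\lambda'/2$. In the same norm, the rest of $g_0$ is Lipschitz in $(w,p)$ with a constant $C(1+|t|)^{-3/4}$. The integral of this constant over any interval of length $v$ is at most $C'v^{1/4}\le C''+\lambda'v/2$. Gronwall's Lemma gives (iii).
\end{proof}

\subsection{Proofs of the main results}\label{sect:final}

We return to the original coordinates.

\begin{proof}[Proof of Theorem \ref{thm:A}]
Take $u$ and $g_0$ from Proposition \ref{prop:controller} with $c>|z_0|$ and with $\eta/8$ in place of $\eta$. The internal variable is $y=(\xi,t,w,p,R)$ with $R\in\R^N$. Its dimension is $(D+3)+1+1+(D+2)+N$. Define
\begin{equation}\label{eq:f}
f(x,y):=b(x)-b(x-R)-u(t,\xi,w,p),\qquad g:=(0,1,g_0,f).
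\end{equation}
By (C1), we have $R^\top f\le-\beta|R|^2+|R|\sup|u|$. So the set $\cY:=\{y:|R|\le\sup|u|/\beta\}$ is invariant for every path $x$. On $\R^N\times\cY$, the functions $f$ and $g$ are smooth, bounded and Lipschitz.

Along \eqref{eq:SDE}, the quantity $X-Z-R$ is constant, and it vanishes at time $0$. Thus $b(X-R)=b(Z)$, and
\[
dX_t=[b(X_t)+S_\theta(t/T)-u]dt+\sigma dW_t.
\]
The asserted bound now follows from (ii).

Consider two solutions of the internal equation driven by the same path. Their $(\xi,t)$-components differ by a constant. In the equation for $(w,p)$, this acts as a forcing term of size at most $C|y_0-y_0'|$. So (iii) gives \eqref{eq:sens} for $(w,p)$, for every $\lambda>0$. By (C1),
\begin{equation}\label{eq:R}
|R_t-R_t'|\le e^{-\beta t}|R_0-R_0'|+\int_0^te^{-\beta(t-v)}|u_v-u_v'|dv,
\end{equation}
where $u_v,u_v'$ are the values of $u$ along the two solutions. Hence the system is non-chaotic.
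\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
(a) We apply the reconstruction of \cite[Remark 3.1]{Hol} with the guess $y_0$. Let $d\hat Y_t=g(X_t,\hat Y_t)dt$ with $\hat Y_0=y_0$, and let $\hat Z_t:=X_t-\int_0^tf(X_v,\hat Y_v)dv$. By \eqref{eq:sens}, the difference $f(X_t,Y_t)-f(X_t,\hat Y_t)$ is bounded by $C\eps e^{\lambda t}$, and so is its integral $\hat Z_t-Z_t$. Therefore
\[
d\hat Z_t=[S_\theta(t/T)+b(\hat Z_t)+r_t]dt+\sigma dW_t
\]
with an adapted process $r$ satisfying $|r_t|\le C\eps e^{\lambda t}$. A Girsanov transformation with relative entropy at most $C\eps^2e^{2\lambda t}$ removes $r$ on $[0,t]$. Pinsker's inequality gives the claim.

(b) By \eqref{eq:moment}, there is $c$ with $\P(|Z_t|>c)\le\eta/3$ for all $t\ge0$ and $(\theta,T)\in K$. Take $u$ and $g_0$ from Proposition \ref{prop:controller} with this $c$ and with $\eta/24$ in place of $\eta$. In \eqref{eq:f} we replace the variables $(\xi,t)$ by a single variable $\zeta\in\R^l$ with $\dot\zeta=\lambda\zeta$, and we substitute
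\[
t=\lambda^{-1}\log|\zeta|,\qquad\xi=\sqrt l\,(\zeta_1,\ldots,\zeta_{d+1})/|\zeta|
\]
in $u$ and $g_0$. These substitutions are smooth and Lipschitz on $\{|\zeta|\ge1/2\}$. By (i), $u$ and $g_0$ do not depend on $\zeta$ for $|\zeta|\le1$. We thus obtain a Lipschitz system with smooth coefficients and bounded $f$.

Along a solution with $\zeta_0\ne0$, the value of $\xi$ is constant and $t$ increases at unit speed. For two solutions, $|\zeta_v-\zeta_v'|=e^{\lambda v}|\zeta_0-\zeta_0'|$. So (iii) with $\lambda'=\lambda/2$ and \eqref{eq:R} give \eqref{eq:sens}, which extends to $\zeta_0=0$ by continuity. Hence the system lies in $\fS_\lambda$.

Let $\zeta_0$ be uniform on the sphere of radius $\eps$, and let $(w_0,p_0,R_0)=0$. The density of $\xi$ is proportional to $(1-|\xi|^2/l)_+^{(l-d-3)/2}$, whatever $\eps$. By Scheff\'e's Lemma, we can fix $l$ such that the law of $\xi$ is within $\eta/3$ of the standard normal law. Until time $m(\eps)$ we have $|\zeta|\le1$, so that $(w,p,R)=0$ and $X=Z$. From then on we are in the situation of (ii), with $x=Z_{m(\eps)}$ and $\varphi=m(\eps)/T$, and $\xi$ is independent of the past of $X$. Condition on this past. The event $\{|Z_{m(\eps)}|>c\}$, the law of $\xi$ and the bound in (ii) each contribute at most $\eta/3$.
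\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
1.) \emph{Upper bound.} Put $m_n':=\lfloor m_n-\sqrt{m_n}\rfloor$, so that $\delta_{m_n'}^{-1}\delta_{m_n}\to I$. Let $\mathcal S_{m_n'}(Z)$ be the score at $\vartheta$ from \cite[Theorem 3.7]{Hol}. By LAN and Le Cam's Third Lemma, $\cI_\vartheta^{-1}\mathcal S_{m_n'}(Z)-h_n$ converges in law to $\cN(0,\cI_\vartheta^{-1})$ under $\vartheta+\delta_{m_n}h_n$, for every bounded sequence $(h_n)$. By Theorem \ref{thm:B}(a), replacing $Z$ with $\hat Z$ changes these laws by at most $Ce^{-\lambda\sqrt{m_n}}$, uniformly over $|y-y_0|\le\eps_n$. The estimator $\vartheta+\delta_{m_n}\cI_\vartheta^{-1}\mathcal S_{m_n'}(\hat Z)$ therefore shows that $\mathcal R(f,g,y_0)\le\int\ell\,d\cN(0,\cI_\vartheta^{-1})$.

2.) \emph{Lower bound.} Take the system from Theorem \ref{thm:B}(b) and $y_0=0$. The supremum over $y$ is at least the average with respect to the law of $Y_0$ given there. Up to an error of $\eta\sup\ell$ in the risk, we may thus assume that the observation has the law $\Q^{\vartheta+\delta_{m_n}h,\,m(\eps_n)}$ on $[0,n]$. Such an observation can be generated from $(Z_t)_{t\le\lceil m_n\rceil}$ without knowledge of the parameter. The latter experiments are LAN with scale $\delta_{m_n}$ and Fisher Information $\cI_\vartheta$. By the Local Asymptotic Minimax Theorem \cite[Chapter 6]{LY}, their local asymptotic minimax risk over randomized estimators is at least $\int\ell\,d\cN(0,\cI_\vartheta^{-1})$. Since $\eta$ was arbitrary, the proof is complete.
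\end{proof}

\end{document}
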